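# When Can Falling Rule Lists Learn a Falling Rule List?

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimization approach of Chen and Rudin learns a falling rule list by requiring the *empirical* positive proportions of its rules to decrease. We ask whether it succeeds when the data really come from a falling rule list and the true antecedents are supplied. It need not: sampling variability can make every accurate list infeasible, however large the sample. We then determine, up to a factor of $\sqrt{\log m}$, how many of the $m$ true antecedents a rule must be allowed to merge in order to repair this. If a rule may use the **or** of $k$ antecedents, every optimal solution is Bayes optimal with limiting probability $1-O(m/k^2)$, whatever the input distribution. If $k\le c\sqrt{m/\log m}$, there is a distribution on which, with probability nearly $1/2$, every feasible list is almost a constant classifier. Conjunctions of that width also fail, with probability close to one.

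## 1 INTRODUCTION

Suppose that a patient with either of two symptoms has an 80% chance of a complication, and any other patient has a 20% chance. This is a falling rule list (Wang and Rudin, 2015): a decision list whose probabilities never increase from one rule to the next. A method for learning such lists might be expected to find it, given enough data.

**Table 1: An Illustrative Sample from a Falling Rule List**

| symptoms | share of population | true prob. | + | − |
|---|---|---|---|---|
| first only | 0.1 | 0.8 | 803 | 197 |
| second only | 0.1 | 0.8 | 806 | 194 |
| both | 0.1 | 0.8 | 791 | 209 |
| neither | 0.7 | 0.2 | 1400 | 5600 |

Table 1 shows the difficulty. The two orders of the symptoms give the empirical proportions $(0.797,\,0.806)$ and $(0.7985,\,0.803)$. Neither order falls, so the program of Chen and Rudin (2018) must omit a symptom.

More data do not remove the problem. In the limit, both orders fail when $2G_1>G_2+G_3$ and $2G_2>G_1+G_3$, for independent standard normal $G_i$. These two linear forms have correlation $-1/2$, so the failure probability tends to $1/6$.

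Merging the symptoms into one antecedent, "first **or** second", repairs the example. Unlimited merging, however, produces rules that are hard to read. In this paper, we show that for a true list of $m$ rules, merging $O(\sqrt m)$ antecedents per rule is enough (Theorem 3.4), and that $\Omega(\sqrt{m/\log m})$ can be needed (Theorem 4.1). Conjunctions narrower than this do not suffice either (Theorem 4.2).

The closest work is that of Chen and Rudin (2018). They observe on a 19-point dataset that a violation of monotonicity may be due to sampling variability, which motivates their softly falling lists. They also merge antecedents by **or** inside the proof of their prefix bound. They do not study the behavior of their program on large samples.

Goessling and Kang (2015) note that a falling prefix may have no falling extension by another rule. Babbar et al. (2026) extend the empirical falling constraint to trees. Kearns and Schapire (1994) show that decision lists with decreasing probabilities are efficiently learnable, without requiring the empirical proportions of the output to decrease. Thus the obstacle studied here comes from the constraint, and not from the model class. We know of no earlier bounds on the antecedents needed to overcome sampling variability.

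Merging rules to restore monotonicity is the idea of the pool-adjacent-violators algorithm (Ayer et al., 1955), which places no limit on pool size. To control the size, we extend the random subset sum theorem of Lueker (1998) to summands that depend on earlier choices. Our proof of this extension builds on the volume-growth argument of Lueker and of da Cunha et al. (2022). Our bound for conjunctions uses the superimposed codes of Kautz and Singleton (1964).

## 2 PROBLEM FORMULATION

We identify an antecedent with the set of inputs that satisfy it. The training data are $n$ independent draws of $(\mathbf x,y)$, with $y\in\{1,-1\}$. Let $\alpha(E)$ be the fraction of positives among the training examples in a set $E$. We fix a weight $w>0$ for the positive class and put $\tau=1/(1+w)$.

**Definition 2.1.** A *rule list* $d$ is a sequence of $|d|$ antecedents followed by an else clause. The *cell* of a rule, or of the else clause, consists of the inputs to which it is the first to apply. The list predicts $1$ on the cells $E$ with $\alpha(E)>\tau$, and $-1$ elsewhere. Its *risk* is
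$$w\Pr(y=1,\ d\text{ predicts }-1)+\Pr(y=-1,\ d\text{ predicts }1).$$
The list is *Bayes optimal* if no classifier has smaller risk.

We require every rule to capture a training example. An else clause that captures none predicts $-1$ and is unconstrained.

**Program 2.2** (Chen and Rudin, 2018, Program 2.9). Given a finite set $A$ of antecedents and $C\ge0$, minimize the empirical risk plus $C|d|$ over lists with antecedents in $A$, subject to $\alpha$ being nonincreasing along the cells, including the else cell.

We call the lists that satisfy these constraints *feasible*.

**Definition 2.3.** A distribution is a *falling model of size $m$* if there are antecedents $a_1,\dots,a_m$ and numbers $p_1\ge\dots\ge p_{m+1}$ such that $\Pr(y=1\mid\mathbf x)=p_j$ on the $j$-th cell of the list $(a_1,\dots,a_m)$, and the else cell has positive probability. A *level* is the union of the rule cells that share a value of $p_j$.

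**Definition 2.4.** Given a falling model, $A_k^\vee$ is the set of disjunctions of at most $k$ of the $a_j$. The set $A_k^\wedge$ consists of the conjunctions of at most $k$ of the $a_j$ and their negations.

All limits are taken as $n\to\infty$ with the model fixed. Cells with different true positive rates are eventually ordered by those rates. Within a level, the order is decided by Gaussian noise.

**Definition 2.5.** Let $\Omega$ be a finite set of points with masses $\mu_z>0$. Let the variables $W_z\sim N(0,\mu_z)$ be independent. The *noise* of $E\subseteq\Omega$ is $W(E)=\sum_{z\in E}W_z$, and the *value* of a nonempty $E$ is $v(E)=W(E)/\mu(E)$.

**Observation 2.6.** Partition a level with probability $p\in(0,1)$ into finitely many pieces of positive probability, and regard them as the points of $\Omega$. By the central limit theorem and Slutsky's lemma,
$$\sqrt{\frac{n}{p(1-p)}}\,\bigl(\alpha(E)-p\bigr)\longrightarrow v(E)$$
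in distribution, jointly over all nonempty $E\subseteq\Omega$. Rescaling all masses by a common factor does not affect the law of the ordering of the values.

## 3 POOLING BOUND

This section shows that disjunctions of $O(\sqrt m)$ antecedents suffice. The main task is to treat a single level.

**Definition 3.1.** Let $B_1,\dots,B_m$ cover $\Omega$. A *$k$-pooling* is a sequence of disjoint index sets, called *pools*, each of size at most $k$. The cell of a pool consists of the points covered by its sets and by no earlier pool. We require the cells to be nonempty and to cover $\Omega$. The pooling is *falling* if their values strictly decrease.

We adjust the value of a pool by choosing which sets it receives. Because the sets overlap, the effect of each choice depends on the other choices. The following lemma allows for this dependence.

**Lemma 3.2.** *Let $s\ge2$, and let $\mathcal G_1,\dots,\mathcal G_s$ be independent $\sigma$-fields. For each $i\le s$ and each binary word $u$ of length $i-1$, let $\xi_u$ be $\mathcal G_i$-measurable, with density at least $\beta>0$ on $[-2,2]$. Let $|x|\le\beta s/4$ and $0<\eta\le1$. With probability at least $1-3\eta^{-2}e^{-\beta s/16}$, some $b\in\{0,1\}^s$ satisfies*
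$$\Bigl|x+\sum_{i=1}^s b_i\,\xi_{b_1\cdots b_{i-1}}\Bigr|\le2\eta .$$

We order the sets by greedy set cover and build the pools from the bottom of the list upward. Each pool is given a slightly negative value, and the remaining noise is passed to the pool above. The amount passed stays within $O(\sqrt m)$ standard deviations of one current cell, and a pool of size $k$ can compensate for order $k$ of them.

**Lemma 3.3.** *There is an absolute constant $K$ such that, for all masses and all covers $B_1,\dots,B_m$ of $\Omega$, a falling $k$-pooling exists with probability at least $1-Km/k^2$.*

This bound is linear in $m$, so it can be summed over the levels.

**Theorem 3.4.** *For every falling model of size $m$, every $k\ge1$, every finite $A\supseteq A_k^\vee$, and every sequence $C=C_n\to0$,*
$$\limsup_{n\to\infty}\ \Pr(\text{some optimal solution of Program 2.2 is not Bayes optimal})\le \frac{Km}{k^2}.$$

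## 4 LOWER BOUNDS

With slightly narrower disjunctions, the program can fail almost completely. In our construction, noise prevents a rare top level from being fully covered. The uncovered inputs then distort the true positive rates of the rules below it, and at most one of those rules can be used.

**Theorem 4.1.** *Let $1>p>q>\tau>q_0>0$ and $0<\varepsilon<1/2$. There is $c=c(\varepsilon)>0$ such that, for $m\ge2$ and $1\le k\le c\sqrt{m/\log m}$, some falling model of size $m$ with probabilities $p,q,q_0$ has the following property. With probability at least $1/2-\varepsilon-o(1)$, every feasible list over $A_k^\vee$ has an else cell of probability at least $1-\varepsilon$, and its risk exceeds the Bayes risk by at least*
$$(1+w)(1/2-\varepsilon)\min(q-\tau,\ \tau-q_0).$$

For example, take $w=1$, $q$ near $1$, and $q_0$ near $0$. The Bayes error is then near $0$, while every feasible list has error at least about $1/2$.

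Rule mining usually supplies conjunctions. These can fail even when the model has only one level.

**Theorem 4.2.** *Let $1>p>\tau>q_0>0$ and $0<\varepsilon<1/2$. There is $c=c(\varepsilon)>0$ such that, for $m\ge2$ and $1\le k\le c\sqrt{m/\log m}$, some falling model with $p_1=\dots=p_m=p$ and $p_{m+1}=q_0$ has the following property. Its level has probability $\theta=(\tau-q_0)/(2(p-q_0))$. With probability at least $1-\varepsilon-o(1)$, every feasible list over $A_k^\wedge$ predicts $-1$ on at least a fraction $1/2-\varepsilon$ of that level.*

Both theorems concern the whole feasible set, so they hold for every $C$ and every search algorithm.

The constructions use tied probabilities, but forbidding ties does not give a distribution-free guarantee. For any given $n$, a small enough perturbation makes the $p_j$ strictly decreasing and changes the law of the sample arbitrarily little. All proofs appear in the supplementary material below.

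## 5 CONCLUSION

Program 2.2 can be inconsistent even when its model is correct. The disjunction width needed for a small fixed limiting failure probability lies between $\Omega(\sqrt{m/\log m})$ and $O(\sqrt m)$. We have not closed this gap, and we have no matching upper bound for conjunctions. Our results are asymptotic in $n$, and the lower bounds use constructed distributions.

The results give a statistical reason to prefer the softly falling lists of Chen and Rudin, which replace the constraint by a penalty on the size of each violation. The violations of the true list tend to zero, and so does its penalty. The hard constraint rejects the list however small those violations are.

## References

Ayer, M., Brunk, H. D., Ewing, G. M., Reid, W. T., and Silverman, E. (1955). An empirical distribution function for sampling with incomplete information. *Ann. Math. Statist.*, 26:641–647.

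Babbar, V., Boner, Z., Seltzer, M., and Rudin, C. (2026). Falling trees: A model class for interpretable risk prioritization. arXiv:2609.23780.

Chen, C. and Rudin, C. (2018). An optimization approach to learning falling rule lists. In *AISTATS*. arXiv:1710.02572.

da Cunha, A., d'Amore, F., Giroire, F., Lesfari, H., Natale, E., and Viennot, L. (2022). Revisiting the random subset sum problem. arXiv:2204.13929.

Goessling, M. and Kang, S. (2015). Directional decision lists. arXiv:1508.07643.

Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.*, 6:281–283.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10:363–377.

Kearns, M. J. and Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.*, 48:464–497.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*, 12:51–62.

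Wang, F. and Rudin, C. (2015). Falling rule lists. In *AISTATS*. arXiv:1411.5899.

# Supplementary Material

## 6 Proofs of Lemma 3.2, Lemma 3.3, and Theorem 3.4

### Proof of Lemma 3.2

The density assumption implies $\beta\le1/4$.

**Step 1.** Bring the sum into $[-1,1]$.

Choose the first $\lceil s/2\rceil$ bits in order. Let $x'$ be the current sum, initially $x$, and let $u$ be the current word. Choose the bit $1$ exactly when $|x'|>1$ and $-\operatorname{sign}(x')\,\xi_u\in[1,2]$.

While $|x'|>1$, this happens with conditional probability at least $\beta$, and the new sum then has absolute value at most $\max(|x'|-1,1)$. By Chernoff's bound, the probability of ending outside $[-1,1]$ is at most
$$\Pr\bigl(\mathrm{Bin}(\lceil s/2\rceil,\beta)<\beta s/4\bigr)\le e^{-\beta s/16}.$$

**Step 2.** Show that the sums available from the remaining bits are dense in $[-1,1]$.

For words $u$ of length $s$, put $Y_u=[-\eta,\eta]$. For shorter words, put
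$$Y_u=\bigl(Y_{u0}\cup(Y_{u1}+\xi_u)\bigr)\cap[-1,1].$$
Each point of $Y_u$ is within $\eta$ of the sum contributed by some continuation of $u$. Let $\lambda_u\in[\eta,1]$ be half the Lebesgue measure of $Y_u$, and let $\phi(\lambda)=(1-\lambda)/\lambda$.

Condition on $Y_{u0}$ and $Y_{u1}$, which are jointly independent of $\xi_u$. Write $\lambda=\lambda_{u0}$, $\lambda'=\lambda_{u1}$, and $\Delta=\lambda_u-\lambda\in[0,\lambda']$. Each point of $[-1,1]$ lies in $Y_{u1}+\xi_u$ with probability at least $2\beta\lambda'$. Hence $\mathbb E\Delta\ge2\beta\lambda'(1-\lambda)$, and
$$\phi(\lambda)-\mathbb E\phi(\lambda_u)=\mathbb E\frac{\Delta}{\lambda(\lambda+\Delta)}\ge2\beta\,\phi(\lambda)\frac{\lambda'}{\lambda+\lambda'}\ge2\beta\Bigl(\frac{\phi(\lambda)}3-\frac{\phi(\lambda')}6\Bigr).$$
The last inequality is immediate if $\lambda'\ge\lambda/2$. Otherwise $\phi(\lambda')\ge2\phi(\lambda)$, so its right side is nonpositive.

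Removing the conditioning gives
$$\mathbb E\phi(\lambda_u)\le(1-2\beta/3)\,\mathbb E\phi(\lambda_{u0})+(\beta/3)\,\mathbb E\phi(\lambda_{u1}).$$
By induction, every word $u$ of length $\lceil s/2\rceil$ satisfies
$$\mathbb E\phi(\lambda_u)\le\eta^{-1}(1-\beta/3)^{\lfloor s/2\rfloor}\le\eta^{-1}e^{-\beta s/9}.$$

**Step 3.** Combine the two parts.

The word $u$ chosen in Step 1 is independent of the remaining $\sigma$-fields. By Markov's inequality, $\phi(\lambda_u)<\eta/2$ except with probability $2\eta^{-2}e^{-\beta s/9}$. In that case $[-1,1]\setminus Y_u$ has measure less than $\eta$. If Step 1 succeeded, then $-x'$ is within $\eta$ of $Y_u$, and some continuation of $u$ has the required property. ∎

### Proof of Lemma 3.3

**Step 1.** Order the sets.

Repeatedly select a set that covers the most uncovered mass, until $\Omega$ is covered. Discard the other sets, which only decreases $m$. Number the selected sets *in reverse*, so that $B_m$ was selected first. Put
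$$V_j=\Omega\setminus(B_{j+1}\cup\dots\cup B_m),\qquad O_j=B_j\cap V_j,\qquad \sigma_j=\sqrt{\mu(O_j)},$$
and $\sigma_0=0$. Then $V_j$ is the disjoint union of $O_1,\dots,O_j$, and $B_i$ is disjoint from $V_{i-1}$. The greedy choice gives
$$0<\sigma_1\le\dots\le\sigma_m,\qquad \mu(B_i\cap V_j)\le\sigma_j^2\quad(i\le j).\tag{1}$$
This ordering does not depend on $W$.

If $m\le k$, one pool suffices. If $m>k^2$ or $k$ is bounded, the lemma is trivial for large $K$. We therefore assume that $k<m\le k^2$ and that $k$ exceeds a large absolute constant. In particular, $\mu(V_j)\le k^2\sigma_j^2$.

We fix four absolute constants. Let $\beta>0$ be a lower bound on $[-2,2]$ for all normal densities with mean in $[0,1]$ and variance in $[1/2,1]$. Let
$$\rho=8/7,\qquad\kappa=(1-\rho^{-1/2})/2,\qquad\gamma=\beta\kappa/160.$$

**Step 2.** Specify the pools and their target values.

Let $\ell=\lfloor k/2\rfloor$ and $T=\lfloor m/\ell\rfloor\le3k$. For $1\le t\le T$, *batch* $t$ consists of the indices $(t-1)\ell+1,\dots,t\ell$. Write $[j]=\{1,\dots,j\}$. We will choose sets $J_t$ with $J_0=\emptyset$ and
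$$[(t-1)\ell]\subseteq J_t\subseteq[t\ell].$$
The pools, from top to bottom, will be
$$[m]\setminus J_T,\quad J_T\setminus J_{T-1},\quad\dots,\quad J_1\setminus J_0.$$
Each has size at most $2\ell\le k$. Put $Z_t=\Omega\setminus\bigcup_{i\notin J_t}B_i\subseteq V_{t\ell}$ and $E_t=Z_t\setminus Z_{t-1}$. The cells of the pools are $\Omega\setminus Z_T,E_T,\dots,E_1$.

Let $h_0=\infty$ and $h_t=1/(tk^4\sigma_{t\ell})$. We aim to maintain
$$E_t\ne\emptyset,\qquad h_t<-v(E_t)<h_{t-1},\tag{2}$$
$$|W(Z_t)|\le(\gamma k+t/k)\,\sigma_{t\ell}.\tag{3}$$
The choice of $J_t$ will depend only on the noise in $V_{t\ell}$. When several choices work, we take the first in a fixed order.

**Step 3.** Bound the accumulated noise.

Let $H$ be the event that

- (a) $|W(V_j)|\le\gamma k\sigma_j$ for all $j$, and
- (b) $|W(V_j\setminus V_{(t-1)\ell})|\le k^{2/3}\sigma_j$ for all $t$ and all $j$ in batch $t$.

The Hájek–Rényi (1955) inequality states that, for independent centered variables $X_j$ and positive nondecreasing numbers $c_j$,
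$$\Pr\bigl(\exists j:\ |X_1+\dots+X_j|\ge c_j\bigr)\le\sum_j\operatorname{Var}(X_j)/c_j^2.$$
We apply it to (a) with $X_j=W(O_j)$. The Gaussian variable in (b) has variance at most $k\sigma_j^2/2$. Therefore
$$\Pr(H^c)\le\frac{m}{\gamma^2k^2}+2k^2e^{-k^{1/3}}.$$
On $H$, if (3) holds at $t-1$, then
$$|W(V_j\setminus Z_{t-1})|\le3\gamma k\sigma_j\qquad\text{for all }j\ge(t-1)\ell.\tag{4}$$

**Step 4.** Choose $J_t$.

Suppose that the earlier choices have succeeded. Split batch $t$ into *runs*, the maximal intervals on which $\lfloor\log_\rho\sigma_j^2\rfloor$ is constant. Let $N$ be the number of runs.

**Case 1.** $N>k^{1/4}$.

Advancing by $O(\log k)$ runs multiplies $\sigma_j$ by at least $k^7$. The batch therefore contains deterministic indices $i_0<\dots<i_L$ with $L\ge k^{1/5}$ and $\sigma_{i_g}\ge k^7\sigma_{i_{g-1}}$. The events
$$W(V_{i_g}\setminus V_{i_{g-1}})\le-2\sigma_{i_g},\qquad g=1,\dots,L,$$
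are independent. Each has probability at least $\Pr(N(0,1)\le-2)>1/50$. Except with probability $(49/50)^{k^{1/5}}$, one of them occurs, say at $j=i_g$.

Set $J_t=[j]$, so that $Z_t=V_j$. On $H$, condition (3) follows from (a). Applying (4) at $j$ and at $i_{g-1}$ gives $-k\sigma_j\le W(E_t)\le-\sigma_j$. Since $\sigma_j^2\le\mu(E_t)\le k^2\sigma_j^2$, we obtain
$$h_t<\frac1{k^2\sigma_j}\le-v(E_t)\le\frac k{\sigma_j}<h_{t-1}.$$
The last inequality uses $\sigma_j\ge k^7\sigma_{(t-1)\ell}$ and $t\le3k$. Thus (2) holds.

**Case 2.** $N\le k^{1/4}$.

*A long run.* Number the runs $0,\dots,N-1$ in increasing order. Since $\sum_g(\kappa\rho^{-g/2}+1/(2N))\le1$, some run $g$ has length
$$r\ge\ell\Bigl(\kappa\rho^{-g/2}+\frac1{2N}\Bigr).$$
Call this run $R=\{f,\dots,f+r-1\}$, and put $\sigma=\sigma_{f+r-1}$. We have $\sigma^2\ge\rho^{g-1}\sigma_{(t-1)\ell}^2$ and $\ell\ge k/3$. Hence
$$r\ge k^{3/4}/6,\qquad 3\gamma k\,\sigma_{(t-1)\ell}/\sigma\le10\gamma r/\kappa=\beta r/16.\tag{5}$$

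*Small overlaps.* Every $i\in R$ has $\sigma_i^2\ge7\sigma^2/8$. By (1), $B_i$ therefore covers a total mass of at most $\sigma^2/8$ in the sets $O_j$ with $j\in R$ and $j>i$. Call $j\in R$ *useful* if
$$\mu\Bigl(O_j\setminus\bigcup_{i\in R,\ i<j}B_i\Bigr)\ge\sigma^2/2.$$
An index that is not useful loses mass more than $3\sigma^2/8$, and the total loss is at most $r\sigma^2/8$. So at least $2r/3$ indices are useful, including $f$. Let $j_1<\dots<j_s$ be the useful indices other than $f$. Then $s\ge r/2$.

*The available choices.* For $b\in\{0,1\}^s$, let
$$S_b=R\setminus\bigl(\{f\}\cup\{j_i:b_i=1\}\bigr),\qquad J_t=[f+r-1]\setminus S_b.$$
Recall that $B_j$ is disjoint from $V_{j-1}$. The resulting cell $E_t$ is therefore the disjoint union of $F=V_f\setminus Z_{t-1}$ and, for each $i$ with $b_i=1$, the set
$$F_{b_1\cdots b_{i-1}}=O_{j_i}\setminus\bigcup_{j\in S_b,\ j<j_i}B_j .$$
This set depends only on the indicated bits, and its mass lies in $[\sigma^2/2,\sigma^2]$.

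*Hitting the target.* Put
$$h=\frac1{(t-1/2)k^4\sigma},\qquad X(E)=\frac{W(E)+h\mu(E)}{\sigma}.$$
Each variable $\xi_u=X(F_u)$ is normal, with mean in $[0,1]$ and variance in $[1/2,1]$. These variables satisfy the hypotheses of Lemma 3.2, with $\mathcal G_i$ generated by the noise in $O_{j_i}$.

The starting value $x=X(F)$ depends only on the noise in $V_f$, so it is independent of $\mathcal G_1,\dots,\mathcal G_s$. On $H$, (b), (4), and (5) give
$$|x|\le\beta r/16+k^{2/3}+1\le\beta r/8\le\beta s/4.$$
We condition on the noise in $V_f$ only, and apply Lemma 3.2 with $\eta=k^{-7}$ whenever $|x|\le\beta s/4$. The probability that $|x|\le\beta s/4$ and yet no $b$ gives $|X(E_t)|\le2k^{-7}$ is at most $3k^{14}e^{-\beta k^{3/4}/192}$.

Choose such a $b$. Since $E_t\supseteq O_f$, we have
$$|v(E_t)+h|=\frac{\sigma|X(E_t)|}{\mu(E_t)}\le\frac4{k^7\sigma}.$$
Since $\sigma_{(t-1)\ell}\le\sigma\le\sigma_{t\ell}$, the number $h$ lies in $(h_t,h_{t-1})$, at distance at least $1/(2t^2k^4\sigma)\ge1/(18k^6\sigma)$ from both ends. This proves (2). Moreover,
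$$|W(E_t)|\le2k^{-7}\sigma+hk^2\sigma^2\le\sigma/k,$$
which proves (3).

**Step 5.** Account for the top pool.

We sum the exceptional probabilities over the at most $3k$ batches. Condition (2) holds for every $t$ except with probability
$$\delta\le\frac m{\gamma^2k^2}+\frac1k\le(\gamma^{-2}+1)\frac m{k^2}.$$
When it holds, $0>v(E_T)>\dots>v(E_1)$. If also $W(\Omega)>0$, then $\Omega\setminus Z_T$ has positive noise, and so it is nonempty. The pooling is then falling.

Let $\mathcal N$ be the event that no falling $k$-pooling exists. Subtracting a constant from all values preserves their order, so $\mathcal N$ is determined by the variables $W_z-\mu_zv(\Omega)$. These are jointly Gaussian with $W(\Omega)$ and uncorrelated with it, hence independent of it. Therefore
$$\Pr(\mathcal N)=2\Pr(\mathcal N,\ W(\Omega)>0)\le2\delta.\qquad∎$$

### Proof of Theorem 3.4

**Step 1.** Find a feasible Bayes optimal list.

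If $p_{m+1}>\tau$, the list with no rules is feasible and, with probability tending to one, Bayes optimal. Suppose that $p_{m+1}\le\tau$.

Consider a level of positive probability, with $m'$ rules and label probability $p>\tau$. Let $\Omega$ consist of the atoms of positive probability, generated by $a_1,\dots,a_m$, that lie in this level. Its $m'$ antecedents cover $\Omega$.

If $p=1$, all empirical proportions in the level equal $1$, so any pooling has nonincreasing proportions. If $p<1$, the existence of a falling $k$-pooling is an open condition on the vector of values. By Observation 2.6, Lemma 3.3, and the portmanteau theorem, some $k$-pooling has decreasing empirical proportions with probability at least $1-Km'/k^2-o(1)$.

Replace each pool by the **or** of its antecedents, and concatenate these levels in order. Each level is completely covered before the next begins, so the cells agree with those of the poolings up to null sets. By the law of large numbers, with probability tending to one, the proportions decrease between levels and at the else clause, and every rule predicts $1$.

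On the else cell, $\Pr(y=1\mid\mathbf x)\le\tau$. If its mean there is below $\tau$, the else clause predicts $-1$ with probability tending to one. Otherwise it equals $\tau$ almost everywhere on that cell, and either prediction is optimal.

Summing over levels, a feasible Bayes optimal list with at most $m$ rules exists with probability at least $1-Km/k^2-o(1)$.

**Step 2.** Compare with the optimal solutions.

When such a list exists, every optimal solution has empirical risk at most that of this list plus $C_nm$. Lists over the finite set $A$ define only finitely many classifiers. Their empirical risks converge uniformly to their risks, and those that are not Bayes optimal have excess risk bounded away from zero. The theorem follows. ∎

## 7 Proofs of Theorems 4.1 and 4.2

In both proofs, $c$ is sufficiently small in terms of $\varepsilon$. Since $k\ge1$, this also makes $m$ sufficiently large.

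### Proof of Theorem 4.1

Let $N=\lfloor m/2\rfloor$, $\omega=\varepsilon^3/512$, and $\nu=1/2-2\omega-\omega^2$. The true list has antecedents $a_1,\dots,a_N$ with probability $p$, followed by $a'_1,\dots,a'_N$ with probability $q$. If $m$ is odd, we add an antecedent that is never satisfied. The inputs are as follows, with $i,j\in[N]$.

| input | antecedents satisfied | mass | $\Pr(y=1\mid\mathbf x)$ |
|---|---|---|---|
| $z$ | all $a_i$ | $\omega^2$ | $p$ |
| $(i,j)$ | $a_i$ and $a'_j$ | $\omega/N^2$ | $p$ |
| $z'$ | all $a'_j$ | $\omega$ | $q$ |
| $e_j$ | $a'_j$ | $\nu/N$ | $q$ |
| $o$ | none | $1/2$ | $q_0$ |

The inputs $(i,j)$ form a grid with rows indexed by $i$. The *head* of a list over $A_k^\vee$ is its longest prefix that mentions no $a'_j$. Let $U$ be the number of $a_i$ that the head does not mention.

**Step 1.** Show that, with probability at least $1/2-\varepsilon-o(1)$, every feasible list has $U\ge3k/\omega$.

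An empty head has $U=N\ge3k/\omega$. The cells of a nonempty head are unions of rows, with $z$ added to the first cell.

Pass to the Gaussian limit of Observation 2.6. Rescale so that each row has mass $1$ and $z$ has mass $M=\omega N$. The rows then have noises $G_1,\dots,G_N$ and $z$ has noise $\sqrt M\,G_0$, where the $G_i$ are independent standard normal variables. Put $\Lambda=2\sqrt{\log N}$, and consider the event
$$G_0<-\varepsilon,\qquad\max_{i\ge1}|G_i|<\Lambda,\qquad\sum_{i\ge1}G_i>-\frac\varepsilon{16}\sqrt{N/\omega}.\tag{6}$$
The first condition has probability at least $1/2-0.4\varepsilon$. The second fails with probability at most $2/N$. By Chebyshev's inequality, the third fails with probability at most $256\omega/\varepsilon^2=\varepsilon/2$. So (6) has probability at least $1/2-\varepsilon$.

Suppose that (6) holds and that some head with $U<3k/\omega$ has nonincreasing values. Its first cell has noise at most $-\varepsilon\sqrt M+k\Lambda\le-\varepsilon\sqrt M/2$, and mass at most $M+k\le2M$. Hence every cell of the head has value at most $-\varepsilon/(4\sqrt M)$.

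The cells of the head after the first contain all but at most $U+k\le4k/\omega\le N/2$ rows. Therefore
$$\sum_{i\ge1}G_i\le-\frac{\varepsilon}{4\sqrt M}\cdot\frac N2+\frac{4k\Lambda}\omega\le-\frac\varepsilon{16}\sqrt{N/\omega},$$
where the last inequality uses $k\le c\sqrt{m/\log m}$. This contradicts (6).

The existence of such a head is a closed condition on the vector of values. The portmanteau theorem completes this step.

**Step 2.** Show that, with probability tending to one, no feasible list with $U\ge3k/\omega$ has two rules after its head.

For a rule cell $E$, let $\psi(E)\in[0,\infty]$ be the mass of its inputs with label probability $p$, divided by the mass of those with label probability $q$. No rule captures $o$, so the true positive rate of $E$ is strictly increasing in $\psi(E)$.

Let $E$ and $E'$ be the cells of the first two rules after the head. The cell $E$ contains $z'$. Its grid inputs lie in at most $k$ rows and $k$ columns, and it can contain $z$ only if $U=N$. Thus
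$$\psi(E)\le\frac{2k+\omega U}{N}.$$

If $E'$ contains no $e_j$, then $\psi(E')=\infty$. For each $e_j\in E'$, the antecedent $a'_j$ has not appeared earlier. So $E'$ also contains $(i,j)$ for each of the at least $U-k$ indices $i$ such that $a_i$ has not appeared earlier. As $z'\notin E'$ and $\nu\le1/2$,
$$\psi(E')\ge\frac{2\omega(U-k)}N>\frac{2k+\omega U}N,$$
where we used $\omega U\ge3k$ and $\omega<1/2$.

Hence the true positive rate strictly increases from $E$ to $E'$. There are finitely many lists, so the law of large numbers makes all such lists infeasible with probability tending to one.

**Step 3.** Bound the risk.

A head followed by at most one rule captures mass at most $\omega^2+2\omega+k\nu/N\le\varepsilon$. The else cell therefore contains $o$, together with mass at least $1/2-\varepsilon$ on which $\Pr(y=1\mid\mathbf x)\ge q$.

Departing from the Bayes prediction at $\mathbf x$ costs $(1+w)\,|\Pr(y=1\mid\mathbf x)-\tau|$ per unit mass. Either prediction on the else cell thus incurs the stated excess risk. ∎

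### Proof of Theorem 4.2

By Bertrand's postulate, there is a prime $Q$ with $2k+m^{1/3}<Q\le4(2k+m^{1/3})$. Choose distinct polynomials $f_1,\dots,f_m$ of degree at most $2$ over $\mathbb F_Q$. Put $M=16\varepsilon^{-2}\log m$. For small $c$, we have $Q^2M\le\varepsilon m/4$.

The level has two kinds of inputs:

- The *single* input $e_i$ has weight $1$ and satisfies only $a_i$.
- Each $(s,t)\in\mathbb F_Q^2$ lying on the graph of some $f_i$ is a *shared* input of weight $M$. It satisfies $a_i$ exactly when $f_i(s)=t$.

Scale the weights to total probability $\theta$. The remaining probability goes to an input $o$ that satisfies no antecedent.

**Step 1.** Describe the rules that predict $1$.

Any cell containing $o$ has true positive rate at most $q_0+\theta(p-q_0)<\tau$. With probability tending to one, in every feasible list, that cell and all later cells predict $-1$.

The rules that predict $1$ then form a prefix, and $o$ satisfies none of them. Each therefore contains an unnegated antecedent, and so it is satisfied by at most one single input. If this prefix is empty, the conclusion holds, so we assume that it is nonempty.

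**Step 2.** Show that the first cell contains a shared input.

The first cell is nonempty, so we need only consider the case in which it contains some $e_i$. Its antecedent is then $a_i$ together with at most $k-1$ negations $\neg a_j$, where $j\ne i$. Each negation excludes at most two of the $Q>2k$ points on the graph of $f_i$. Hence a shared input remains.

**Step 3.** Count the missed inputs.

Pass to the Gaussian limit, using the weights as masses, and put $\Lambda=2\sqrt{\log m}$. There are at most $2m$ points, and $\Pr(N(0,1)>\varepsilon)\ge1/2-0.4\varepsilon$. For large $m$, with probability at least $1-\varepsilon$, both of the following hold:

- every point $z$ has $W_z\le\Lambda\sqrt{\mu_z}$;
- at least $(1/2-\varepsilon/2)m$ single inputs have noise greater than $\varepsilon$.

The first cell has $g\ge1$ shared inputs and at most one single input. Its value is therefore at most
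$$\frac{g\Lambda\sqrt M+\Lambda}{gM}\le\frac{2\Lambda}{\sqrt M}=\varepsilon.$$
If the values along the prefix are nonincreasing, a single input with noise greater than $\varepsilon$ can be captured only together with a shared input. At most $Q^2$ cells contain a shared input, and each contains at most one single input.

The prefix thus misses weight at least $(1/2-3\varepsilon/4)m$, out of a total of at most $(1+\varepsilon/4)m$. This is a fraction of at least $1/2-\varepsilon$.

The existence of a prefix of the kind described in Step 1, with nonincreasing values and a smaller missed fraction, is a closed condition on the vector of values. We have shown that its Gaussian probability is at most $\varepsilon$. Observation 2.6 and the portmanteau theorem complete the proof. ∎
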